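# The cost of collinear controls in classification with neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification by a one-neuron ReLU neural ODE whose piecewise constant controls are collinear, meaning that all activation hyperplanes are parallel. Álvarez-López, Orive-Illera and Zuazua analyzed one such control, with the common normal restricted to the coordinate axes. We determine how far this can be improved. The data are two classes of $N$ i.i.d. points in $[0,1]^d$, $d\ge2$, whose common density $f$ is either fixed or satisfies $\int f^2\le N^{o(d)}$ with $d\to\infty$. With high probability, the least number of parallel hyperplanes separating the classes is $N-(1+o(1))\sqrt{(d-1)N\log N}$ when $d=o(N/\log N)$. For $d\sim2\kappa N/\log_2N$, it follows an explicit entropy law if $\kappa<1$ and is $o(N)$ if $\kappa\ge1$. The same threshold governs all collinear controls with coordinate half-spaces as targets: the optimal number of switches is $\Theta(N)$ for $\kappa<1$ and $N^{1/\kappa+o(1)}$ for $\kappa>1$. The lower bounds hold for every density. An example shows that the upper bounds can fail if the density varies freely with $N$.

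## 1. Introduction

A neural ODE classifies a dataset by transporting all its points with a single flow until the classes lie on opposite sides of a hyperplane. When the parameters are piecewise constant in time, each constant piece acts as a layer. The number of switches then measures the size of the model.

Ruiz-Balet and Zuazua [2] showed that one neuron and $O(N)$ switches suffice for two classes of $N$ points. Álvarez-López, Orive-Illera and Zuazua [1] gave two methods that move the points in clusters. The first uses $4\lceil N/d\rceil-1$ switches for data in general position in $\mathbb R^d$, and chooses a new orientation of the activation hyperplane for each cluster. The second keeps one orientation throughout, taken from the $d$ coordinate axes. On random data its cost also decreases with $d$, but saving a fixed fraction of the switches takes a dimension exponential in $N$.

The second method combines two restrictions: the orientation never changes, and it is a coordinate axis. We separate their effects. With a free orientation, the dimension needed for $o(N)$ switches falls from about $4^N$ to $2N/\log_2N$. No control with a fixed orientation can lower this threshold, even by a constant factor.

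### Notation

- Vectors are bold, $x^{(i)}$ is the $i$-th coordinate of $\mathbf x$, and $\mathbf e_i$ is the $i$-th basis vector.
- Logarithms are natural unless a base is shown. Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one.
- $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.
- $I(\beta)=\log2-H\big(\frac{1-\beta}2\big)$ for $0\le\beta\le1$. This function is convex and increasing, with $I(\beta)\le\beta^2$ and $I(\beta)\sim\beta^2/2$ at zero.
- $\Gamma(s,m)=\sum_{i\le m}\binom si$. It is at most $(s+1)^m$, at most $(es/m)^m$ if $m\le s$, and at most $e^{sH(m/s)}$ if $m\le s/2$.
- $\hat f(\boldsymbol\xi)=\int f(\mathbf x)e^{-2\pi i\boldsymbol\xi\cdot\mathbf x}\,d\mathbf x$.

## 2. Problem formulation and main results

Let $d\ge2$. The classes $\mathcal R$ and $\mathcal B$ have $N$ points each, all drawn independently from one density $f$ on $[0,1]^d$. As in [1], the model is

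$$\dot{\mathbf x}(t)=\mathbf w(t)\big(\mathbf a(t)\cdot\mathbf x(t)+b(t)\big)_+,\qquad t\in(0,T),\tag{2.1}$$

with piecewise constant $(\mathbf w,\mathbf a,b)\in\mathbb S^{d-1}\times\mathbb R^d\times\mathbb R$ and free $T>0$. A control *classifies* the data if, for some $i$, its flow map $\Phi_T$ sends one class into $\{x^{(i)}>1\}$ and the other into $\{x^{(i)}\le1\}$.

**Definition 2.1.** A control is *collinear* if all values of $\mathbf a(t)$ lie on one line through the origin. Let $L^\parallel$ be the least number of switches of a collinear control that classifies the data. Let $Z^\parallel$ be the least number of parallel hyperplanes, avoiding the data, such that none of the regions they determine meets both classes.

The zigzag control of [1] works for any common normal and gives $L^\parallel\le Z^\parallel-1$ (Lemma 4.1). The variable studied in [1] is $Z^\perp$, defined like $Z^\parallel$ but with the normal restricted to $\mathbf e_1,\dots,\mathbf e_d$. We address two questions.

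**Question 1.** How small is $Z^\parallel$ for random data?

**Question 2.** Can another collinear control do much better than the zigzag?

We let $d$ and $f$ depend on $N$, and put $\Lambda=(\int f^2)^{1/d}\in[1,\infty]$. Our upper bounds use one of two hypotheses:

- **(A)** $d$ and $f$ do not depend on $N$.
- **(B)** $d\to\infty$ and $\Lambda=N^{o(1)}$.

In (A) the density is arbitrary. Hypothesis (B) allows any density bounded by $C^d$, without independence of the coordinates or smoothness. By passing to subsequences, the results cover the uniform distribution for every sequence $d(N)\ge2$.

Define $\beta_*\in(0,1]$ by

$$I(\beta_*)=\min\Big\{\frac{(d-1)\log(2N)}{2N},\ \log2\Big\}.\tag{2.2}$$

When the limit exists, write

$$\kappa=\lim\frac{d\log_2N}{2N}.$$

For $0\le\kappa<1$, let $\rho_\kappa\in(0,\frac12]$ solve $H(\rho_\kappa)=(1-\kappa)\log2$.

**Theorem 2.2.** *Under (A) or (B),*

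$$\frac{N-Z^\parallel}{\beta_*N}\longrightarrow1\quad\text{in probability}.$$

*In particular, with high probability,*

$$Z^\parallel=\begin{cases}N-(1+o(1))\sqrt{(d-1)N\log N}&\text{if }\kappa=0,\\ (2\rho_\kappa+o(1))N&\text{if }0<\kappa<1,\\ o(N)&\text{if }\kappa\ge1.\end{cases}$$

*The lower bound $Z^\parallel\ge N-(1+o(1))\beta_*N$ holds for every sequence of densities.*

**Remark 2.3.** For any density, (3.2) below and a union bound over the axes give

$$\mathbb P\big(Z^\perp\le(1-\beta)N-1\big)\le2d\sqrt N\,e^{-2NI(\beta)}.$$

To save a fixed fraction $\beta$ of the switches, the method of [1] therefore needs $\log d\ge(2I(\beta)-o(1))N$. With a free normal, $\log d$ is replaced by $(d-1)\log N$. To leading order, the sphere of directions is worth $N^{d-1}$ independent axes.

The second theorem allows arbitrary $\mathbf w(t)$ and $b(t)$, and arbitrary changes in the length and sign of $\mathbf a(t)$.

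**Theorem 2.4.** *Assume (A) or (B), and that $\kappa$ exists and is finite. With high probability:*

1. *If $\kappa<1$, then $\frac14\rho_\kappa N\le L^\parallel\le(2\rho_\kappa+o(1))N$.*
2. *If $\kappa=1$, then $L^\parallel=o(N)$.*
3. *If $\kappa>1$, then, with an absolute constant $C$,*
$$\frac{4^{N/d}}{25\log^2N}\le L^\parallel<Z^\parallel\le C\Lambda\,4^{N/d}\log N.$$
*In particular, both variables equal $N^{1/\kappa+o(1)}$.*

*The lower bounds hold for every sequence of densities.*

**Remark 2.5.** Take uniform data with $d\sim N/\log_2N$, so that $\kappa=\frac12$ and $\rho_\kappa\approx0.110$. The best coordinate axis costs $(1+o(1))N$ switches, and the best zigzag costs about $0.22N$. Every collinear control costs at least $0.027N$. The first method of [1], which changes orientation, costs only about $4\log_2N$.

### Roadmap

Section 3 proves Theorem 2.2. The lower bound compresses the orderings induced by all directions into $N^{(1+o(1))(d-1)}$ classes. The upper bound shows that two random directions order nearby points almost independently, outside an event of probability about $N^{-(d-1)}$. That section ends with an example showing that a hypothesis on the density is needed. Section 4 describes all collinear flows and proves Theorem 2.4.

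### Related work

The closest work is [1], from which we take the problem and the zigzag control. Other constructive bounds for neural ODEs appear in [2, 3, 4]. Har-Peled and Jones [5] study the separation of random points by hyperplanes of unrestricted orientations.

For one fixed direction, the number of clusters is the runs statistic of Wald and Wolfowitz [6]. Its minimum over all directions, $Z^\parallel+1$, is the least $k$ for which the data are $k$-separable in the sense of Duch [7].

Cover [8] counted the orderings induced by linear functionals. Olafsson and Abu-Mostafa [9] and Anthony [10] bounded the number of partitions by parallel hyperplanes. Such counts give lower bounds on $Z^\parallel$, and Lemma 4.2 extends this kind of argument to collinear flows. For fixed $d$, however, a union bound over all orderings gives twice the correct exponent in (2.2). We know of no earlier matching upper bound on $Z^\parallel$ for $d=O(N/\log N)$.

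Work on projection pursuit [11, 12] asks which empirical distributions arise as projections of Gaussian data. Non-Gaussian limits there require a dimension comparable to the sample size. Our threshold is lower because the number of runs depends on the order of neighboring points.

We borrow three proof ideas: Dudley's sampling argument for covering numbers [13], the Fourier approach to exceptional projections (see Falconer [14]), and Frieze's combination of a weak second moment bound with concentration [15].

## 3. Separability along an optimal direction

Put $n=2N$. List the points in random order as $\mathbf x_1,\dots,\mathbf x_n$, with labels $y_j=\pm1$. The label vector is independent of the points and uniform among vectors with sum zero. We call these labels *balanced*.

It is easier to work with *independent* labels, meaning i.i.d. uniform signs. The probability of an event under balanced labels is at most $2^n/\binom nN\le2\sqrt N$ times its probability under independent labels. Labels are independent until the proof of Theorem 2.2.

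We identify an ordering $\pi$ of the points with the set of $n-1$ edges joining consecutive points. For a set $E$ of edges, let

$$S(E)=\sum_{\{i,j\}\in E}y_iy_j.$$

An ordering is *linear* if it sorts the points by distinct values $\mathbf a\cdot\mathbf x_j$, for some $\mathbf a$. The label changes $(n-1-S(\pi))/2$ times along $\pi$, so

$$Z^\parallel=\frac{n-1-S^*}2,\qquad S^*=\max_{\pi\text{ linear}}S(\pi).\tag{3.1}$$

The products $y_iy_j$ along a path are independent uniform signs. Chernoff's inequality gives

$$\mathbb P\big(S(\pi)\ge\beta n\big)\le e^{-nI(\beta)}.\tag{3.2}$$

If $E,E'$ are subsets of two paths and $|E\setminus E'|,|E'\setminus E|\le r$, then Hoeffding's inequality, applied to each difference, gives

$$\mathbb P\big(|S(E)-S(E')|\ge t\big)\le4e^{-t^2/(8r)}.\tag{3.3}$$

We also use the standard cell counts. In $\mathbb R^m$, $s$ hyperplanes determine at most $\Gamma(s,m)$ open cells, and at most $2\Gamma(s,m-1)$ if they all pass through the origin.

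We begin with the limit on what any direction can achieve.

**Proposition 3.1.** *Fix $\varepsilon>0$. For any $n$ distinct points of $\mathbb R^d$, with high probability $S^*\le(1+2\varepsilon)\beta_*n$. The probability bound is uniform in the points.*

*Proof.* We may assume $(1+\varepsilon)\beta_*<1$. Then $D:=(d-1)\log n$ equals $nI(\beta_*)$. Linear orderings correspond to the cells of the hyperplanes $\mathbf a\cdot(\mathbf x_i-\mathbf x_j)=0$, so there are at most $2e^{2D}$ of them.

Let $\eta=\varepsilon^2/48$, and sample $s=\lceil3nD/\eta\rceil$ pairs of points uniformly and independently. Two orderings that disagree on more than $\eta n$ pairs agree on all sampled pairs with probability at most $(1-2\eta/n)^s\le e^{-6D}$. Since $4e^{4D}e^{-6D}<1$, some sample distinguishes every two such linear orderings. Fix this sample.

Group the linear orderings by how they order the sampled pairs, and choose a representative of each class. The number of classes is at most

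$$2\Gamma(s,d-1)\le2\Big(\frac{es}{d-1}\Big)^{d-1}=e^{(1+o(1))D}.$$

By convexity, $nI((1+\varepsilon)\beta_*)\ge(1+\varepsilon)D$. So (3.2) shows that, with high probability, every representative has $S\le(1+\varepsilon)\beta_*n$.

Each linear ordering differs from its representative by at most $\eta n$ adjacent transpositions, and each transposition replaces at most two edges. By (3.3), their values of $S$ differ by $\varepsilon\beta_*n$ or more with probability at most $4e^{-3\beta_*^2n}\le4e^{-3D}$. A union bound over the $2e^{2D}$ orderings finishes the proof. ∎

To find a good direction, we average over random ones. In the probabilistic arguments below, $\mathbf a$ and $\mathbf a'$ are independent vectors with i.i.d. $\mathcal N(0,1/d)$ coordinates. For $\mathbf x\in[0,1]^d$, the variable $\mathbf a\cdot\mathbf x$ is a centered Gaussian of variance at most one. Set

$$q=2\lceil d/\log n\rceil.$$

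**Lemma 3.2.** *For every $r>0$,*

$$\mathbb E\,|\hat f(r\mathbf a)|^q\le\big(\Lambda\sqrt{\log n}/r\big)^d.$$

*Proof.* Assume $\Lambda<\infty$, and let $q'=q/(q-1)$. The Babenko–Beckner inequality [16] states that, for $q\ge2$,

$$\|\hat f\|_q\le\big(q'^{\,1/q'}/q^{1/q}\big)^{d/2}\|f\|_{q'}.$$

We have $q'^{\,q-1}\le e$. By Jensen's inequality, $\|f\|_{q'}^q=\big(\int f\cdot f^{1/(q-1)}\big)^{q-1}\le\int f^2$. Hence $\int|\hat f|^q\le(e/q)^{d/2}\Lambda^d$. The density of $r\mathbf a$ is at most $(d/(2\pi r^2))^{d/2}$. Multiply these bounds and use $d/q\le\log n$. ∎

If $d>n$, the points are almost surely affinely independent, so $Z^\parallel\le1$ and Theorem 2.2 is immediate. We assume $d\le n$ for the rest of this section.

Let $\zeta,\zeta'$ be independent noises, equal to zero under (A) and uniform on $[0,n^{-4}]$ under (B). For given $\mathbf a,\mathbf a'$, let $p$ be the density of

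$$(\mathbf a\cdot\mathbf x+\zeta,\ \mathbf a'\cdot\mathbf x+\zeta'),\qquad\mathbf x\sim f.$$

The next lemma says that $p$ is almost flat at a scale slightly larger than $1/n$, except for very rare pairs of directions.

**Lemma 3.3.** *Assume (A) or (B). Fix $\delta\in(0,\frac13)$ and put $h=n^{\delta-1}$. Let $\bar p$ be obtained by averaging $p$ over each square of the grid $h\mathbb Z^2$. There is a deterministic sequence $\eta_n\to0$ such that, for large $n$,*

$$\mathbb P_{\mathbf a,\mathbf a'}\big(\|p-\bar p\|_1>\eta_n\big)\le n^{-(1-3\delta)(d-1)}.$$

*Proof.* Averaging over a square gives

$$\|p-\bar p\|_1\le4\sup_{\|\mathbf z\|_\infty\le h}\|p(\cdot+\mathbf z)-p\|_1.$$

We bound the right side in each case.

**Case (A).** Let $A$ be the matrix with rows $\mathbf a,\mathbf a'$. If its smaller singular value is below $\theta=n^{2\delta-1}$, then one row is within $\sqrt2\,\theta$ of the line spanned by the other. This has probability $O(\theta^{d-1})$.

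Otherwise, $\mathbf z=A\mathbf u$ for some $\mathbf u$ with $|\mathbf u|\le2n^{-\delta}$. Taking image measures does not increase the $L^1$ distance, so $\|p(\cdot+\mathbf z)-p\|_1\le\|f(\cdot+\mathbf u)-f\|_1$. This tends to zero uniformly, by continuity of translations in $L^1$.

**Case (B).** Put $k=n^{1-2\delta}$. Let $\chi$ be the density of $(\zeta,\zeta')$, so that $\int|\hat\chi|^2=n^8$. Consider

$$J=\int_{|\boldsymbol\xi|>k}|\hat p|^2=\int_{|\boldsymbol\xi|>k}\big|\hat f(\xi^{(1)}\mathbf a+\xi^{(2)}\mathbf a')\big|^2|\hat\chi(\boldsymbol\xi)|^2\,d\boldsymbol\xi.$$

The argument of $\hat f$ has the law of $|\boldsymbol\xi|\mathbf a$. Jensen's inequality and Lemma 3.2 give $\mathbb EJ^{q/2}\le n^{4q}(\Lambda\sqrt{\log n}/k)^d$. Since $q=o(d)$,

$$\mathbb P(J>n^{-4})\le n^{6q}\big(\Lambda\sqrt{\log n}/k\big)^d=n^{-(1-2\delta-o(1))d}.$$

Also $\mathbb P(|\mathbf a|^2>n)\le2^{d/2}e^{-nd/4}$. Outside an event of the permitted probability, we therefore have $J\le n^{-4}$ and $\operatorname{supp}p\subset[-2n,2n]^2$.

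Fix a Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on the unit disc. Put $\psi_k=k^2\psi(k\,\cdot)$. By Plancherel's theorem, $\|p-p*\psi_k\|_2\le n^{-2}$. Using Cauchy–Schwarz on $[-3n,3n]^2$ and the support of $p$ elsewhere,

$$\|p-p*\psi_k\|_1\le\frac6n+\int_{|\mathbf z|>n}|\psi_k|=o(1).$$

Finally, translating $p*\psi_k$ by $\mathbf z$ changes it in $L^1$ by at most $|\mathbf z|\,k\,\|\nabla\psi\|_1=O(n^{-\delta})$. ∎

Flatness will make the two orderings independent inside short blocks. The blocks themselves may be strongly correlated. We therefore need to produce few runs through the order inside the blocks, without relying on unusual label totals in them.

Fix $\varepsilon,\gamma\in(0,\frac12)$ and set

$$\beta=(1-\varepsilon)\beta_*,\qquad v=\beta^2n,\qquad\omega=3\gamma v/\varepsilon,\qquad P_0=e^{-nI(\beta)}.$$

By (2.2), $v\ge\frac14\log n$. Also $P_0\ge e^{-v}\ge e^{-n}$.

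Suppose that an ordering $\pi$ is cut into $K$ nonempty blocks of consecutive points. Let $\pi^\circ$ be its set of edges inside blocks, and define

$$W(\pi)=\prod_{\{i,j\}\in\pi^\circ}(1+\beta y_iy_j).$$

Let $\tilde\pi$ be obtained by shuffling each block uniformly and independently. Let $\overline W$ be the mean of $W(\tilde\pi)$ over these shuffles; it depends only on the blocks and the labels. Denote by $G$ the set of label vectors satisfying

$$|S(\pi^\circ)-\beta n|\le\gamma\beta n,\qquad S(\pi)\ge(1-\gamma)\beta n,\qquad\overline W\le e^{\gamma v}.\tag{3.4}$$

**Lemma 3.4.** *The following hold.*

1. $\mathbb P(G)\le P_0e^\omega$.
2. *For fixed labels with $\overline W\le e^{\gamma v}$, the shuffle satisfies $S(\tilde\pi^\circ)\ge(1-2\gamma)\beta n$ with probability at most $P_0e^\omega$.*
3. *If $K_n=o(n/\log n)$, then $\mathbb P(G)\ge P_0e^{-\omega}$ for all large $n$ and all partitions with $K\le K_n$.*

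*Proof.* Let $\lambda=\operatorname{artanh}\beta\le\beta/\varepsilon$. Since $I(\beta)=\frac12\log(1-\beta^2)+\beta\lambda$, we have

$$\log W(\pi)=nI(\beta)+\lambda\big(S(\pi^\circ)-\beta n\big)-\tfrac K2\log(1-\beta^2).\tag{3.5}$$

The last term, including its sign, lies in $[0,K\beta^2/\varepsilon]$. Thus $S(\pi^\circ)\ge(1-2\gamma)\beta n$ implies $W(\pi)\ge P_0^{-1}e^{-2\gamma v/\varepsilon}$. Markov's inequality over the labels gives part 1, since $\mathbb EW=1$. Markov's inequality over the shuffle gives part 2.

For part 3, let $\mathbb Q$ be the probability measure on labels with density $W(\pi)$. Under $\mathbb Q$, the edge products along $\pi$ are independent. They have mean $\beta$ inside blocks and mean zero between blocks. Since $K=o(n)$ and $\sqrt n=o(\beta n)$, Chebyshev's inequality gives the first two conditions of (3.4) with $\mathbb Q$-probability tending to one.

For the third condition, factor $W=\prod_BW_B$ and $\overline W=\prod_B\overline W_B$ over the blocks. If $M_B$ is the sum of the labels in $B$, then $\overline W_B=\mathbb E[W_B\mid M_B]$. This is the likelihood ratio of $M_B$ under $\mathbb Q$ and $\mathbb P$. Write $m=|B|$ and number the points of $B$ consecutively.

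**Case 1: $\beta\le\frac15$.** Only monomials of even degree occur in $W_B$. For $i_1<\dots<i_{2r}$, the coefficient of $y_{i_1}\cdots y_{i_{2r}}$ is

$$\beta^{(i_2-i_1)+\dots+(i_{2r}-i_{2r-1})}.$$

There are $\binom{m-r}r$ choices of $i_1,i_3,\dots,i_{2r-1}$. So the sum $c_r$ of the coefficients of degree $2r$ is at most $\binom{m-r}r\big(\frac\beta{1-\beta}\big)^r$. Shuffling spreads $c_r$ evenly over $\binom m{2r}$ orthonormal monomials. Since $\binom{m-r}r^2\le\binom mr\binom{m-r}r=\binom m{2r}\binom{2r}r$,

$$\mathbb E\,\overline W_B^{\,2}=\sum_r\frac{c_r^2}{\binom m{2r}}\le\sum_{r\ge0}\Big(\frac{2\beta}{1-\beta}\Big)^{2r}\le e^{9\beta^2}.$$

Hence $\mathbb E_{\mathbb Q}\overline W=\mathbb E\,\overline W^{\,2}\le e^{9\beta^2K}=e^{o(v)}$, and $\mathbb Q(\overline W>e^{\gamma v})\to0$.

**Case 2: $\beta>\frac15$.** Each possible value $M$ of $M_B$ has $\mathbb P$-probability at least $e^{-mI(|M|/m)}/(m+1)$. Therefore

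$$\log\overline W\le\sum_B\big(\log(n+1)+M_B^2/|B|\big).$$

Inside a block, $\mathbb E_{\mathbb Q}\,y_iy_j=\beta^{|i-j|}$, so $\mathbb E_{\mathbb Q}M_B^2\le2|B|/\varepsilon$. The right side above is nonnegative and has $\mathbb Q$-mean $O(K\log n)=o(v)$. Again $\mathbb Q(\overline W>e^{\gamma v})\to0$.

Thus $\mathbb Q(G)\to1$. On $G$, (3.5) gives $W\le P_0^{-1}e^{\gamma v/\varepsilon+o(v)}$. Part 3 follows from $\mathbb P(G)=\mathbb E_{\mathbb Q}[\mathbf 1_G/W]$. ∎

We now combine Lemmas 3.3 and 3.4.

**Proposition 3.5.** *Under (A) or (B), for large $n$,*

$$\mathbb P\big(S^*\ge(1-\gamma)\beta n\big)\ge e^{-4\omega}/44.$$

*Proof.* Take $\delta=\varepsilon/3$ and $h=n^{\delta-1}$. Let $t_j=\mathbf a\cdot\mathbf x_j+\zeta_j$, with independent copies $\zeta_j$ of the noise. Let $\pi$ sort the $t_j$, and cut it into blocks according to the intervals of the grid $h\mathbb Z$. Let $\mathcal E$ be the event that:

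- $\pi$ is also the linear ordering induced by $\mathbf a$;
- $\max_j|t_j|\le\log n$;
- the labels belong to $G$.

Put $X=\mathbb P(\mathcal E\mid\text{points and labels})$. If $X>0$, then $S^*\ge(1-\gamma)\beta n$.

**First moment.** The first condition is automatic under (A). Under (B), the density of $\mathbf x_i-\mathbf x_j$ is at most $\Lambda^d$. So all distances exceed $n^{-1/2}$, except with probability at most $n^2(2\Lambda n^{-1/2})^d=o(1)$. Given this, all gaps $|\mathbf a\cdot(\mathbf x_i-\mathbf x_j)|$ exceed $n^{-4}$, except with probability at most $n^2n^{-4}\sqrt{dn}\le1/n$. The noise then preserves the order.

The second condition holds with high probability by the Gaussian tail bound. It implies $K=O(n^{1-\delta}\log n)$. Neither condition involves the labels, so Lemma 3.4(3) gives

$$\mathbb EX\ge\tfrac12P_0e^{-\omega}.$$

**Second moment.** We have $\mathbb EX^2=\mathbb P(\mathcal E\cap\mathcal E')$, where primes refer to $\mathbf a'$ and new noises, with the same points and labels. Call $(\mathbf a,\mathbf a')$ *regular* if $\|p-\bar p\|_1\le\eta_n$.

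By convexity, $nI(\beta)\le(1-\varepsilon)(d-1)\log n$. Lemma 3.3 then shows that irregular pairs have probability at most $P_0$. By Lemma 3.4(1), they contribute at most $P_0^2e^\omega$.

Fix a regular pair. The vectors $(t_j,t_j')$ are i.i.d. with density $p$, and $p$ and $\bar p$ give each square the same mass. Using a maximal coupling within each square, construct i.i.d. vectors $(\tilde t_j,\tilde t_j')$ with density $\bar p$. Each lies in the same square as $(t_j,t_j')$ and differs from it with probability at most $\eta_n$. The coupling is independent across $j$ and independent of the labels. The resulting orderings $\tilde\pi,\tilde\pi'$ have the same blocks as $\pi,\pi'$.

Let $\eta=\gamma^2/48$. For large $n$, more than $\eta n$ vectors are changed with probability at most $2^n\eta_n^{\eta n}\le P_0^2$.

Suppose that at most $\eta n$ are changed. Moving one point replaces at most three edges. By (3.3), the labels then give $|S(\pi^\circ)-S(\tilde\pi^\circ)|\ge\gamma\beta n$ with probability at most $4e^{-2v}\le4P_0^2$. The same holds for $\pi'$.

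Outside these exceptional events, $\mathcal E\cap\mathcal E'$ implies

$$\overline W,\ \overline W{}'\le e^{\gamma v}\qquad\text{and}\qquad S(\tilde\pi^\circ),\ S(\tilde\pi'^{\circ})\ge(1-2\gamma)\beta n.\tag{3.6}$$

To bound the probability of (3.6), condition only on the labels and on the square of each point. This determines $\overline W$ and $\overline W{}'$. Because $\bar p$ is constant on squares, $\tilde\pi$ and $\tilde\pi'$ are now *independent* uniform shuffles of their blocks. By Lemma 3.4(2), (3.6) has probability at most $P_0^2e^{2\omega}$.

Adding the contributions gives $\mathbb EX^2\le11P_0^2e^{2\omega}$. The result follows from $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

*Proof of Theorem 2.2.* Deleting a point does not increase $Z^\parallel$ and decreases it by at most two. So replacing one labeled point changes $Z^\parallel$ by at most two and $S^*$ by at most four. McDiarmid's bounded differences inequality [17] gives

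$$\mathbb P\big(\pm(S^*-\mathbb ES^*)\ge t\big)\le e^{-t^2/(8n)}.$$

Comparing the upper tail with Proposition 3.5 yields

$$\mathbb ES^*\ge(1-\gamma)\beta n-\sqrt{8n(4\omega+\log44)}=\Big(1-\gamma-\sqrt{96\gamma/\varepsilon}-o(1)\Big)\beta n.$$

Letting $\gamma\to0$ and then $\varepsilon\to0$ gives $\liminf\mathbb ES^*/(\beta_*n)\ge1$. Since $\sqrt n=o(\beta_*n)$, the lower tail bound and Proposition 3.1 show that $S^*/(\beta_*n)\to1$ in probability.

To obtain balanced labels, flip $\frac12|\sum_jy_j|$ uniformly chosen labels of the majority sign. By symmetry, the new vector is uniform among balanced ones. The change in $Z^\parallel$ is at most $|\sum_jy_j|$, whose mean is at most $\sqrt n$. The theorem now follows from (3.1), and its three cases follow from (2.2). The lower bound used only Proposition 3.1 and this coupling. ∎

When the density varies with $N$, absolute continuity alone is not enough.

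**Proposition 3.6.** *For every sequence $d(N)\ge2$ there are densities on $[0,1]^d$ such that, with high probability, $Z^\parallel\ge N-3d-o(\sqrt{N\log N})$. For these densities the conclusion of Theorem 2.2 fails whenever $d=o(N)$.*

*Proof.* Consider the $n^3$ centers $(t,t^2,\dots,t^d)$ with $t=2^{-(d+2)i}$, $1\le i\le n^3$. On them, a nonzero linear functional is a polynomial $P(t)=ct\prod_l(t-r_l)$, with at most $d-1$ complex roots $r_l$ in the product.

Discard the centers with $|r_l|/3<t<3|r_l|$ for some $l$. There are at most $d-1$ of these. For the others, $|t-r_l|/\max\{t,|r_l|\}\in[\frac23,\frac43]$. So for two remaining values $t<t'$,

$$|P(t')|\ge2^{d+2}\,2^{-(d-1)}|P(t)|>|P(t)|.$$

Moreover, $P$ changes sign at most $d-1$ times on $(0,\infty)$.

Let $f$ be uniform on small equal balls around the centers. The strict order of the remaining centers persists under small changes of the direction and of the points. By compactness of the sphere, one radius has the following property: every direction orders the balls, apart from at most $d-1$ of them, as some such $P$ orders its remaining centers.

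With high probability, the sample points lie in different balls. Let $R$ be the number of label changes when they are sorted by $t$. It has mean $N$ and variance at most $N/2$ [6]. Discarding $d-1$ points removes at most $2(d-1)$ changes. Two consecutive remaining points with the same sign of $P$ stay adjacent when the remaining points are sorted by $P$. Hence every linear ordering has at least $R-3(d-1)$ label changes. ∎

## 4. Classification via collinear controls

A collinear control can use the output coordinate as well as the projection $\mathbf a\cdot\mathbf x$, so a lower bound on $Z^\parallel$ does not by itself bound $L^\parallel$. The next lemma describes this extra freedom. Its first part is the construction of [1], written for a general normal.

**Lemma 4.1.** *We have $L^\parallel\le Z^\parallel-1$. Moreover, the flow map of a collinear control with $L$ switches has the form*

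$$\Phi_T(\mathbf x)=\mathbf x+\mathbf F(\mathbf a\cdot\mathbf x),$$

*where $\mathbf F:\mathbb R\to\mathbb R^d$ is continuous and piecewise affine with at most $L+1$ breakpoints.*

*Proof.* Let $\mathbf a\cdot\mathbf x=c_l$, with $c_1<\dots<c_z$, be a separating family of minimal size. Its regions alternate between the classes. Choose $i$ and a unit vector $\mathbf u\perp\mathbf a$ with $u^{(i)}>0$. At stage $l=1,\dots,z$, use the control $((-1)^{l+1}\mathbf u,\mathbf a,-c_l)$.

This preserves $\mathbf a\cdot\mathbf x$ and fixes the points before $c_l$. Run it until the points in the region just after $c_l$ satisfy $x^{(i)}>1$ for odd $l$, or $x^{(i)}\le1$ for even $l$. The points before $c_1$ satisfy $x^{(i)}\le1$ from the start. This proves the first claim.

For the second, consider a constant control $(\mathbf w,\alpha\mathbf a,b)$ of duration $s$. Its flow map is

$$\mathbf x\mapsto\mathbf x+\tau\,\mathbf w\,(\alpha\,\mathbf a\cdot\mathbf x+b)_+,\qquad\tau=\int_0^se^{\alpha(\mathbf a\cdot\mathbf w)t}\,dt.$$

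The induced map on $\mathbf a\cdot\mathbf x$ is an increasing piecewise affine bijection, with slopes among $1$ and $e^{\alpha(\mathbf a\cdot\mathbf w)s}$. In a composition, the breakpoint of each stage therefore pulls back to a single initial value of $\mathbf a\cdot\mathbf x$. ∎

**Lemma 4.2.** *Let $m\ge1$. On any $n$ distinct points of $\mathbb R^d$, collinear controls with fewer than $m$ switches classify at most*

$$2d\cdot2^{m+1}\,\Gamma(n,d+2m+2)\cdot\min\big\{\Gamma(n^2,d)\,\Gamma(n,m),\ \Gamma(nm,d+m)\big\}\tag{4.1}$$

*label vectors.*

*Proof.* There are $2d$ choices of the ordered pair of targets. Fix one. By Lemma 4.1, the labels are, up to a global sign, the signs of $x_j^{(i)}+\phi(\mathbf a\cdot\mathbf x_j)$, where $\phi$ is continuous and piecewise affine with $m$ breakpoints $c_l$, some possibly redundant. After lowering $\phi$ slightly, none of these values is zero. We may then perturb $\mathbf a$ and $\phi$ so that the projections are distinct, avoid the breakpoints, and no slope of $\phi$ vanishes.

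The breakpoints divide the points into at most $m+1$ groups. This partition is determined by a linear ordering and at most $m$ cuts. It is also determined by the signs of the $nm$ linear forms $\mathbf a\cdot\mathbf x_j-c_l$ in $d+m$ variables. These two descriptions give the minimum in (4.1).

Fix the partition and the signs of the slopes; the latter have at most $2^{m+1}$ choices. Dividing by the slope, the labels in group $l$ are determined by the signs of

$$\mathbf a\cdot\mathbf x_j+r_l\,x_j^{(i)}+s_l$$

for some reals $r_l,s_l$. These are $n$ linear forms in at most $d+2m+2$ variables, so they have at most $\Gamma(n,d+2m+2)$ strict sign patterns. ∎

Above the threshold, the $o(N)$ error in Theorem 2.2 hides the true size of $Z^\parallel$. Here equally spaced hyperplanes suffice, and Lemma 3.2 gives a second moment close to one.

**Proposition 4.3.** *There is an absolute constant $C$ such that, if $N\ge2$, $d\ge\log(2N)$ and $\Lambda<\infty$, then*

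$$\mathbb P\big(Z^\parallel\le C\Lambda\,4^{N/d}\log N\big)\ge1-C/\sqrt N.$$

*Proof.* We may assume $\log n\ge8$, so that $q\le4d/\log n\le d/2$. We first use independent labels. Put

$$g(t)=\operatorname{sgn}\sin(2\pi t),\qquad k=e^{13}\Lambda\,2^{n/d}\sqrt{\log n},\qquad Y=\mathbb E_{\mathbf a}\prod_{j=1}^n\big(1+y_j\,g(k\,\mathbf a\cdot\mathbf x_j)\big).$$

Averaging over the labels and points gives $\mathbb EY=1$ and $\mathbb EY^2=\mathbb E_{\mathbf a,\mathbf a'}(1+c)^n$, where

$$c=\int g(k\,\mathbf a\cdot\mathbf x)\,g(k\,\mathbf a'\cdot\mathbf x)f(\mathbf x)\,d\mathbf x.$$

The Fourier coefficients of $g$ have modulus $2/(\pi|l|)$ for odd $l$ and vanish for even $l$. The partial sums are uniformly bounded and converge pointwise, so we may expand both factors in $c$. By Minkowski's inequality, Lemma 3.2 and $d/q\ge2$,

$$(\mathbb E|c|^q)^{1/q}\le\Big(\frac{\Lambda\sqrt{\log n}}k\Big)^{d/q}\sum_{l,l'\text{ odd}}\frac4{\pi^2|ll'|(l^2+l'^2)}\le2\Big(\frac{\Lambda\sqrt{\log n}}k\Big)^{d/q}.$$

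The last step uses $l^2+l'^2\ge2|ll'|$, which bounds the sum by $\pi^2/8$. Since $(2n^2)^q\le e^{12d}$, Markov's inequality gives

$$\mathbb P(|c|>n^{-2})\le e^{-d}\,2^{-n}.$$

As $|c|\le1$, it follows that $\mathbb EY^2\le(1+n^{-2})^n+e^{-d}\le1+3/n$. Hence $Y>\frac12$, except with probability at most $12/n$.

The part of $Y$ coming from vectors $\mathbf a$ with $\max_j|\mathbf a\cdot\mathbf x_j|>2\sqrt{\log n}$ has mean at most $2/n$. It is below $\frac12$, except with probability at most $4/n$.

When both events hold, the product defining $Y$ is positive on a set of positive measure of vectors $\mathbf a$ with $\max_j|\mathbf a\cdot\mathbf x_j|\le2\sqrt{\log n}$. Almost every such vector satisfies $y_j=g(k\,\mathbf a\cdot\mathbf x_j)$ for all $j$. The hyperplanes $2k\,\mathbf a\cdot\mathbf x=l$, for integers $|l|\le4k\sqrt{\log n}$, then separate the classes.

Passing to balanced labels multiplies the failure probability $16/n$ by at most $2\sqrt N$. ∎

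*Proof of Theorem 2.4.* The upper bounds follow from Lemma 4.1, Theorem 2.2 and Proposition 4.3. For the lower bounds, condition on the points. It suffices to show that (4.1) is $o(2^n/\sqrt N)$, since then $L^\parallel\ge m$ with high probability.

**Case $\kappa<1$.** Write $\rho=\rho_\kappa$ and take $m=\lceil\rho n/8\rceil$. We have $d=o(n)$ and

$$\log\Gamma(n^2,d)\le d\log(en^2/d)=(\kappa\log2+o(1))n.$$

Use the first term of the minimum and $\kappa\log2=\log2-H(\rho)$. Then (4.1) is at most $2^ne^{-n(\Delta(\rho)-o(1))}$, where

$$\Delta(\rho)=H(\rho)-H(\rho/4)-H(\rho/8)-\tfrac\rho8\log2.$$

We have $\Delta(0)=0$, $\Delta(\frac12)>0.039$, and

$$\Delta''(\rho)=\frac1\rho\Big(-\frac1{1-\rho}+\frac1{4-\rho}+\frac1{8-\rho}\Big)<0.$$

So $\Delta>0$ on $(0,\frac12]$, which proves the lower bound in part 1.

**Case $\kappa>1$.** Take $m=\lfloor2^{n/d}d^2/(10n^2)\rfloor$. Then $m=N^{1/\kappa+o(1)}$, so $m\log n=o(d)$. By the second term of the minimum, (4.1) is at most

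$$\Big(\frac{en}d\Big)^d\Big(\frac{enm}d\Big)^de^{o(d)}\le2^n\Big(\frac{e^2}{10}\Big)^de^{o(d)}=o(2^n/\sqrt N).$$

Finally, $d/n\sim\kappa\log2/\log N$, so $m\ge4^{N/d}/(25\log^2N)$ for large $N$. ∎

## Conclusions

For i.i.d. data satisfying (A) or (B), we have found how far the collinear method of [1] can be improved. Optimizing the common normal replaces $\log d$ by $(d-1)\log N$ in the law of the number of clusters. The dimension $2N/\log_2N$ is the sharp threshold for classification with $o(N)$ switches, both for the zigzag and for arbitrary collinear controls. Below it by any fixed factor, no collinear control improves on the best zigzag by more than a factor $8+o(1)$. In that range, the factor $1/d$ gained by the first method of [1] requires changes of orientation.

## Future work

1. **The constant for general collinear controls.** For $\kappa<1$ we have determined the limit of $Z^\parallel/N$, but $L^\parallel/N$ only within a factor of eight. By Lemma 4.1, the remaining problem concerns separating planar random points by a polygonal graph with few vertices.
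2. **The critical window.** At $\kappa=1$ we have proved $L^\parallel=o(N)$ without finding its order.
3. **Computation.** Our upper bounds are existence proofs. We do not know whether a direction with $(1-\beta)N$ label changes, for a fixed $\beta>0$, can be found in polynomial time when $d=O(N/\log N)$.
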